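\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\operatorname{prob}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A tight lower bound on diversification in Poisson-picking\\ lineup pools with smoothly spaced rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Poisson-picking pool, $n$ agents each choose one of $m$ independent Poisson processes, and those with the highest count share the stakes. Molina showed that two agents always choose greedily, and proposed extending the analysis to lineups of $k$ processes, as in fantasy sports. We determine how far greedy play survives in this extension. It remains the only equilibrium behavior for two agents. For more agents, suppose that $k$ is a fixed fraction of $m$, that the rates follow a smooth positive profile with negative slope, that $m$ is large, and that $3\le n\le e^{cm}$ for a small constant $c$. We prove that in every Nash equilibrium, symmetric or not, two random agents differ on average in $\Theta(m^{2/3}(\log n)^{1/3})$ picks. The lower bound holds even if agents ignore gains of up to a tenth of their stake. For fixed $n$ and symmetric equilibria we find the exact leading constant, and show that the probability of picking a process is asymptotically a linear ramp in its rank.
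\end{abstract}

\section{Introduction}

In a \textbf{winners-take-all} pool, an agent wants a high score, but also wants a score that does not move together with everyone else's. Molina \cite{molina} studied this tension in \textbf{Poisson-picking pools}, where each agent bets on one of several independent Poisson processes. With two agents the tension disappears, and both pick a process of highest rate. With $n\ge 3$ agents, it is an equilibrium for everyone to pick the favorite only if its odds against the runner-up are at least $n-1$ to $1$. Beyond this, the analysis in \cite{molina} covers symmetric equilibria for two processes, and pools with up to five processes are explored numerically.

Among the extensions proposed at the end of \cite{molina} is the following game, which is the subject of this paper:

\begin{quote}
Each of $n$ friends pays one money unit and names a lineup of $k$ out of $m$ athletes. Lineups may overlap. The athletes score according to independent Poisson processes with known rates, and the money is shared by the friends whose lineups have the highest total.
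\end{quote}

\noindent The greedy lineup consists of the $k$ best athletes. If the athletes ranked $k$ and $k+1$ are close, the criterion from \cite{molina} shows that three friends cannot all be greedy, since one of them would gain by exchanging these two. This only forces a difference of one pick. It leaves open whether equilibrium lineups differ in a handful of picks, in a constant fraction of them, or in something in between.

We answer this for \emph{regular} pools, in which $k$ is a fixed fraction of $m$ and the rates are read off a smooth positive profile with negative slope (Definition \ref{def:regular}). For large $m$ and $3\le n\le e^{cm}$, the average number of picks in which two agents differ is of order
\[
W=m^{2/3}(\log n)^{1/3}
\]
in every Nash equilibrium (Corollary \ref{cor:order}). The exponents have a simple explanation. Exchanging $d$ marginal picks costs about $d^2/m$ in expected score. It buys a chance of about $1/n$ at a lucky gain of order $\sqrt{d\log n}$. The two amounts are equal at $d=W$.

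For fixed $n\ge3$ we also describe the symmetric equilibria to leading order. The description comes from the concave program
\begin{equation}\label{eq:program}
\text{maximize}\quad \sum_j\lambda_jq_j+\gamma_n\sqrt{\sum_j\lambda_jq_j(1-q_j)}
\qquad\text{over } q\in[0,1]^m \text{ with } \sum_j q_j=k .
\end{equation}
Here $\lambda_j$ is the rate of process $j$, and $q_j$ plays the role of the probability of picking it. The number of agents enters only through
\[
\gamma_n=\frac{\E M_n^2-1}{\E M_n},
\]
where $M_n$ is the maximum of $n$ independent standard normal variables. This result (Theorem \ref{th:symmetric}) does not need regularity. It needs the rates to stay in a fixed positive range, and the square root in \eqref{eq:program} to tend to infinity at the optimum. For regular pools it gives the exact constant in front of $m^{2/3}$ (Corollary \ref{cor:ramp}).

The closest earlier work, apart from \cite{molina}, falls into three groups:

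\begin{enumerate}[(a)]
\item Optimization of entries in betting pools and fantasy contests \cite{clair,hunter,haugh}. These papers use normal approximations and trade the mean of a score against its variance, as we do. Their main concern is how to play against a given field or target score, while in our setting the field is itself determined by equilibrium. The benefit of high variance and low correlation in contests with few winners is studied in \cite{gaba}.

\item Equilibria of winners-take-all games with very many agents \cite{nunez,frongillo}. Here each option is chosen with a frequency close to its probability of being the best. The bounds in \cite{frongillo} assume that there are no ties for the best option, and that $n$ exceeds the reciprocal of the smallest such probability. For lineups this would require $n>\binom mk$. Our results start at $n=3$.

\item Stable lotteries in social choice \cite{cheng,charikar}, which are symmetric equilibria of winners-take-all games \cite{cai}. This literature exploits the convexity of a challenger's winning probability in the strategy of the opponents. We use a quantitative form of that convexity in Step 3 of the proof of Theorem \ref{th:symmetric}.
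\end{enumerate}

\noindent We know of no earlier bounds on the extent of equilibrium diversification in the lineup game.

Section \ref{sec:model} defines the game. In Section \ref{sec:analysis} we treat two agents, then arbitrary equilibria for at least three agents, and then symmetric equilibria. Section \ref{sec:discussion} compares the results with the trends observed in \cite{molina}.

\section{Rigorous model definition}\label{sec:model}

\begin{definition}
Let $n\ge2$, $1\le k<m$ and $\lambda_1\ge\dots\ge\lambda_m>0$. A \textbf{lineup} is a vector $x\in\{0,1\}^m$ with exactly $k$ ones, which we also regard as a set. The \textbf{lineup pool} with parameters $(n,m,k,\lambda)$ is the following game:
\begin{enumerate}
\item Each of $n$ agents pays one money unit, and they simultaneously choose lineups.
\item Independent counts $Y_j\sim\text{Poisson}(\lambda_j)$ are drawn. The score of a lineup $x$ is $\ip xY$.
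\item The agents with the highest score share the $n$ money units equally.
\end{enumerate}
\end{definition}

The case $k=1$ is the Poisson-picking pool of \cite{molina}. Expected payoffs do not change if we give every agent an independent uniform tie-breaker and declare a single winner. We do so, and then an agent who wins with probability $w$ has expected payoff $nw-1$. A profile of mixed strategies $(s_1,\dots,s_n)$ is an \textbf{$\varepsilon$-equilibrium} if no deviation raises an agent's expected payoff by more than $\varepsilon$, that is, its winning probability by more than $\varepsilon/n$. Nash equilibria are the case $\varepsilon=0$, and a symmetric one always exists \cite{nash}.

The \textbf{greedy lineup} is $g=\{1,\dots,k\}$. The \textbf{loss} of a lineup is $\ell(x)=\ip{\lambda}{g-x}\ge0$. The \textbf{distance} between two lineups is $d(x,y)=|x\setminus y|$, which is half their Hamming distance.

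\begin{definition}\label{def:regular}
Fix $\alpha\in(0,1)$ and a continuously differentiable function $f:[0,1]\to(0,\infty)$ with $f'<0$. The \textbf{regular pools} with profile $(f,\alpha)$ are those with $\lambda_j=f(j/m)$ and $k=\lfloor\alpha m\rfloor$.
\end{definition}

For regular pools there are constants $0<a<b$, depending only on $f$, with
\begin{equation}\label{eq:ab}
a\le\lambda_j\le b,\qquad a/m\le\lambda_j-\lambda_{j+1}\le b/m .
\end{equation}
Logarithms are natural. We measure distances and scores on the scales
\[
W=m^{2/3}(\log n)^{1/3},\qquad \tau=W^2/m=\sqrt{W\log n}=m^{1/3}(\log n)^{2/3}.
\]

\section{Analytical study}\label{sec:analysis}

\subsection{Only two agents}

We begin by comparing two fixed lineups.

\begin{lemma}\label{lem:compare}
Suppose that all rates are at most $b$. Let $x,y$ be lineups at distance $d\ge1$, let $\Delta=\ip{x-y}{Y}$, and suppose that $\E\Delta\le0$. Then:
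\begin{enumerate}[(a)]
\item $\prob(\Delta>0)\le\prob(\Delta<0)$, with equality if and only if $\E\Delta=0$.
\item $\prob(\Delta\ge0)\le\exp\big(-(\E\Delta)^2/(4bd)\big)$.
\item $\prob(\Delta\ge t)\le\exp\big(-t^2/(4bd+t)\big)$ for every $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The common picks cancel, so $\Delta$ is a difference of independent Poisson variables with means $\Lambda_1\le\Lambda_2\le bd$. Part (a) follows from $\prob(\Delta=j)=(\Lambda_1/\Lambda_2)^j\prob(\Delta=-j)$. For (b), take $e^u=\sqrt{\Lambda_2/\Lambda_1}$. Then $\prob(\Delta\ge0)\le\E e^{u\Delta}=\exp(-(\sqrt{\Lambda_2}-\sqrt{\Lambda_1})^2)$, and $(\sqrt{\Lambda_1}+\sqrt{\Lambda_2})^2\le4bd$. Part (c) is Bernstein's inequality, which applies because $\log\E e^{u\Delta}\le2bd(e^u-1-u)$ for $u\ge0$.
\end{proof}

The description of two-agent equilibria in \cite{molina} now carries over to lineups.

\begin{theorem}\label{th:two}
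In any lineup pool with $n=2$, a pair of strategies is a Nash equilibrium if and only if both are supported on lineups of loss zero.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:compare}(a), a lineup of loss zero wins with probability $1/2$ against another such lineup, and with probability above $1/2$ against a lineup of positive loss. Hence the stated pairs are equilibria. Conversely, each agent can secure $1/2$ by playing $g$, so in an equilibrium both win with probability exactly $1/2$. If one of them used a lineup of positive loss, the other would get more than $1/2$ from $g$.
\end{proof}

\subsection{At least three agents, arbitrary equilibria}

For a given profile, let $w_i$ be the winning probability of agent $i$, and let $\bar w_i$ be the winning probability of its best response. Even without symmetry, these numbers are comparable across agents.

\begin{lemma}\label{lem:values}
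In a Nash equilibrium, $w_i\ge1/(2n)$ for all $i$. In a $1/10$-equilibrium, $\bar w_i\le1.1/n$ for some $i$, and $\bar w_j\le3/n$ for all $j$.
\end{lemma}

\begin{proof}
Suppose that agent $i$ switches to an independent copy of the strategy of agent $j\ne i$. The two are then equally likely to win. One of them wins whenever $j$ beats the remaining $n-2$ agents, which has probability at least $w_j$. Therefore $\bar w_i\ge w_j/2$. Some $w_j$ is at least $1/n$, and this gives the first claim. For the second, take $i$ with $w_i\le1/n$. Then $\bar w_i\le1.1/n$, and $\bar w_j\le2\bar w_i+0.1/n\le3/n$.
\end{proof}

\subsubsection{The lower bound}

Our main result says that the agents cannot gather around any lineup, greedy or not.

\begin{theorem}\label{th:lower}
For every profile $(f,\alpha)$ there are $c>0$ and $m_0$ with the following property. Consider a regular pool with $m\ge m_0$ and $3\le n\le e^{cm}$, and any $1/10$-equilibrium $(s_1,\dots,s_n)$. Then for every lineup $y$,
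\[
\frac1n\sum_{i=1}^n s_i\big(\{x: d(x,y)>cW\}\big)\ \ge\ \frac1{60}.
\]
\end{theorem}

We first show that the winning score is often well above the score of $y$. If it were not, a perturbation of $y$ would be a profitable deviation.

\begin{lemma}\label{lem:margin}
For every profile $(f,\alpha)$ there is $c_1>0$ such that the following holds in regular pools with $m$ large enough and $3\le n\le e^m$. For every $1/10$-equilibrium and every lineup $y$, the winning score exceeds $\ip yY+c_1\tau$ with probability at least $1/10$.
\end{lemma}

\begin{proof}
Fix an agent $i$ with $\bar w_i\le1.1/n$. Let $\mathcal H_t$ be the event that some opponent of $i$ scores more than $\ip yY+t$. It suffices to find $t\ge c_1\tau$ with $\prob(\mathcal H_t)\ge1/10$. Note that $\log n\le W\le m$.

Given $D\le\min(k,m-k)$, pair the $D$ worst processes in $y$ with the $D$ best processes outside $y$. The former have indices above $k-D$, and the latter have indices at most $k+D$. Let $V_j$ be the change in score caused by exchanging the $j$th pair. The $V_j$ are independent and integer-valued, and by \eqref{eq:ab},
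\[
\E V_j\ge-2bD/m,\qquad 2a\le\operatorname{Var}V_j\le2b,\qquad \prob(V_j\ne0)\ge p_0:=e^{-b}(1-e^{-a}).
\]
Choose $\eta>0$ with $\eta\le\min(p_0/8,\alpha/2,(1-\alpha)/2)$, small enough that $c_2=\sqrt{p_0}\,\eta^{3/2}$ satisfies $2b\eta^2\le c_2/24$. Then choose $n_0\ge484$ with $4\sqrt{2b\eta/\log n_0}\le c_2/24$.

\medskip\noindent\emph{Case $n\ge n_0$.} Take $D=\lfloor\eta W\rfloor$ and $r=\lceil\eta^2\log n\rceil$. For large $m$ we have $D\ge\eta W/2$ and $r\le p_0D/2$. Let agent $i$ start from $y$ and exchange each pair independently with probability $1/2$. Its score minus that of $y$ is
\[
\Delta=\frac12\sum_jV_j+\frac12\sum_j\epsilon_jV_j,
\]
where the $\epsilon_j$ are independent uniform signs. Let $\mathcal G$ be the event that at least $p_0D/2$ of the $V_j$ are nonzero and that $\sum_jV_j\ge-2bD^2/m-4\sqrt{2bD}$. By Chebyshev's inequality, $\prob(\mathcal G)\ge3/4$ for large $m$. By the choice of $\eta$ and $n_0$, on $\mathcal G$ we have $\sum_jV_j\ge-c_2\tau/12$.

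Fix counts $Y$ for which $\mathcal G$ holds. Divide the nonzero $V_j$ into $r$ blocks, each of size at least $p_0D/(4r)$. The sum $S=\sum\epsilon_jV_j$ over one block is symmetric, and satisfies $\E S^2\ge p_0D/(4r)$ and $\E S^4\le3(\E S^2)^2$. The Paley--Zygmund inequality gives $S\ge\frac12\sqrt{\E S^2}$ with probability at least $3/32$. This happens in all blocks with probability at least
\[
(3/32)^r\ge n^{-1/2}/11\ge2/n .
\]
In that case $\sum_j\epsilon_jV_j\ge\sqrt{p_0rD}/4\ge c_2\tau/6$, and so $\Delta\ge c_2\tau/24$.

Put $t=c_2\tau/25$. The signs are independent of the counts and of the opponents' lineups. Hence the deviation wins with probability at least $(2/n)\prob(\mathcal G\setminus\mathcal H_t)$. This is at most $1.1/n$, so $\prob(\mathcal H_t)\ge0.75-0.55>1/10$.

\medskip\noindent\emph{Case $3\le n<n_0$.} Take $D=\lfloor\eta'm^{2/3}\rfloor$ and $t=\eta'\sqrt D$, and let agent $i$ exchange all $D$ pairs. Now $\Delta=\sum_jV_j$, and
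\[
\frac{t-\E\Delta}{\sqrt{\operatorname{Var}\Delta}}\le\frac{\eta'+2b(\eta')^{3/2}}{\sqrt{2a}} .
\]
By the Berry--Esseen theorem, $\prob(\Delta>t)\ge0.47$ if the constant $\eta'$ is small and $m$ is large. The deviation wins on $\{\Delta>t\}\setminus\mathcal H_t$, so $\prob(\mathcal H_t)\ge0.47-1.1/3>1/10$. Finally, $t$ is at least a constant multiple of $\tau$, because $n<n_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $c\in(0,1)$ be a constant to be fixed. Call a lineup \emph{near} if it is within distance $cW$ of $y$, and \emph{far} otherwise. Let $y'$ be a near lineup with the highest expected score. Every near lineup $x$ satisfies $d(x,y')\le2cW$ and $\E\ip{x-y'}Y\le0$. Also, $\log n\le cm$ implies $\tau\le c^{1/3}W$. Lemma \ref{lem:compare}(c) gives
\[
\prob\big(\ip{x-y'}{Y}>c_1\tau\big)\le\exp\left(-\frac{c_1^2\log n}{8bc+c_1c^{1/3}}\right)\le n^{-4},
\]
once $c$ is small enough. So the probability that some agent plays a near lineup and scores above $\ip{y'}Y+c_1\tau$ is at most $n^{-3}<1/20$. By Lemma \ref{lem:margin} applied to $y'$, the winner has a far lineup with probability at least $1/20$.

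On the other hand, by Lemma \ref{lem:values}, no lineup gives any agent a winning probability above $3/n$. Therefore $\frac3n\sum_is_i(\text{far})\ge\frac1{20}$.
\end{proof}

\subsubsection{A matching upper bound}

\begin{theorem}\label{th:upper}
For every profile $(f,\alpha)$ there is $C$ such that, in every regular pool, every lineup $x$ used with positive probability in a Nash equilibrium satisfies $\ell(x)\le C\tau$ and $d(x,g)\le CW$.
\end{theorem}

\begin{proof}
Replacing $d$ elements of $g$ raises the sum of the indices by at least $d^2$. By \eqref{eq:ab},
\begin{equation}\label{eq:loss}
\ell(x)\ge a\,d(x,g)^2/m .
\end{equation}
Since $m\tau=W^2$, it is enough to bound the loss.

Let $\ell_*$ be the largest loss of a lineup used in the equilibrium. Suppose that $\ell_*>0$, and that it is attained by a lineup $x$ of agent $i$. By \eqref{eq:loss}, any two lineups of loss at most $\ell_*$ are within distance $2\sqrt{m\ell_*/a}$. If their losses differ by at least $\ell_*/2$, Lemma \ref{lem:compare}(b) shows that the worse one matches or exceeds the score of the better one with probability at most
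\[
\delta=\exp\left(-\frac{\sqrt a\,\ell_*^{3/2}}{32\,b\sqrt m}\right).
\]
Suppose that $\delta<1/(6n)$. Let $p$ be the probability that all opponents of $i$ choose lineups with loss above $\ell_*/2$. When they do, $x$ wins with probability at most $1/2$ by Lemma \ref{lem:compare}(a), while $g$ would win with probability at least $1-n\delta\ge3/4$. When they do not, $x$ wins with probability at most $\delta$. Since $x$ is a best response,
\[
3p/4\le w_i\le p/2+\delta .
\]
This gives $w_i\le3\delta<1/(2n)$, contrary to Lemma \ref{lem:values}. Hence $\delta\ge1/(6n)$, which means $\ell_*\le C\tau$.
\end{proof}

\begin{corollary}\label{cor:order}
Consider a regular pool with $m\ge m_0$ and $3\le n\le e^{cm}$. In every Nash equilibrium, the expected distance between the lineups of two distinct random agents is $\Theta(m^{2/3}(\log n)^{1/3})$, and the expected loss of a random agent is $\Theta(m^{1/3}(\log n)^{2/3})$. The implied constants depend only on $(f,\alpha)$.
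\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{th:upper}. The lower bound on the loss follows from \eqref{eq:loss} and Theorem \ref{th:lower} with $y=g$. For the distance, let $d_{ij}$ be the expected distance between independent samples from $s_i$ and $s_j$. Averaging Theorem \ref{th:lower} over $y\sim s_j$ gives $\sum_id_{ij}\ge ncW/60$. The triangle inequality gives $d_{jj}\le2d_{ij}$ for every $i\ne j$, so $\sum_{i\ne j}d_{ij}\ge ncW/180$.
\end{proof}

\subsection{At least three agents, symmetric equilibria}

We now fix $n\ge3$ and write $\gamma=\gamma_n$ and $\kappa=\gamma/2$. Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

\subsubsection{A Gaussian inequality}

An agent whose score is normal with mean $\mu$ and variance $v$ beats $n-1$ independent standard normal opponents with probability
\[
G(\mu,v)=\E\,h(\mu+\sqrt v\,Z),\qquad h=\Phi^{n-1}.
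\]
Clearly $G(0,1)=1/n$. Gaussian integration by parts gives $\E M_n=n\E h'(Z)$ and $\E M_n^2-1=n\E h''(Z)$, so
\begin{equation}\label{eq:gamma}
\gamma=\frac{\E h''(Z)}{\E h'(Z)}=\frac{\E[Zh'(Z)]}{\E h'(Z)} .
\end{equation}
Thus $\kappa$ is the amount of mean that the agent would pay, at the margin, for a unit of variance. We need to know that no trade of any size is profitable at this price.

\begin{lemma}\label{lem:gauss}
Let $n\ge3$. Then $\gamma>0$, and $G\le1/n$ on the set $\{(\mu,v): v\ge0,\ \mu+\kappa(v-1)\le0\}$. If any neighborhood of $(0,1)$ is removed from this set, the supremum of $G$ becomes strictly smaller than $1/n$.
\end{lemma}

\begin{proof}
Let $N=n-2$, and define
\[
\rho=\varphi/\Phi,\qquad \zeta(y)=y+\rho(y),\qquad B=-\rho'=\rho\zeta .
\]
We use the classical facts that $0<B<1$ and that $\rho$ is convex \cite{sampford}. Since $(\log\rho)'=-\zeta$ and $\zeta'=1-B>0$, the function $\rho$ is also log-concave. Put
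\[
r(z)=h'(\kappa+z)e^{-\kappa z},\qquad
L(z)=\frac{r'(z)}{r(z)}=N\rho(\kappa+z)-z-\gamma,\qquad
A(z)=-L'(z)=1+NB(\kappa+z).
\]

\noindent\emph{Step 1: $-A'/A\le\sqrt{3N}/4$.} We have $-B'=B\zeta-\rho(1-B)\le B\zeta$. The function $B\zeta^2=\rho\zeta^3$ tends to zero at $\pm\infty$. At its maximum, its logarithmic derivative $-\zeta+3(1-B)/\zeta$ vanishes, so the maximum value is $3B(1-B)\le3/4$. Using $1+NB\ge2\sqrt{NB}$, we get
\[
-\frac{A'}{A}\le\frac{NB\zeta}{1+NB}\le\frac12\sqrt{NB\zeta^2}\le\frac{\sqrt{3N}}4 .
\]

\noindent\emph{Step 2: $2L(0)>\sqrt{3N}/4$.} By \eqref{eq:gamma}, $\gamma$ is the mean of the probability measure $\nu$ with density proportional to $\Phi^N\varphi^2$. The derivative of this density integrates to zero, which gives $2\gamma=N\int\rho\,d\nu>0$.

The negative logarithm of the density has second derivative at least $2$. By the Brascamp--Lieb inequality \cite{brascamp}, any such density has variance at most $1/2$. This applies to every exponential tilt of $\nu$, so $\int e^{u(y-\gamma)}d\nu(y)\le e^{u^2/4}$ for all real $u$. By log-concavity, $\rho(y)\le\rho(\kappa)e^{-\zeta(\kappa)(y-\kappa)}$. Therefore
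\[
\int\rho\,d\nu\le\rho(\kappa)\exp\left(\frac{\zeta(\kappa)^2}{4}-\kappa\zeta(\kappa)\right)\le\rho(\kappa)\,e^{1/(2\pi)}<1.18\,\rho(\kappa),
\]
because the exponent equals $(\rho(\kappa)^2-2\kappa\rho(\kappa)-3\kappa^2)/4\le\rho(0)^2/4=1/(2\pi)$. It follows that
\[
\kappa\le0.295\,N\rho(\kappa),\qquad L(0)\ge0.41\,N\rho(\kappa).
\]
Since $0.82\cdot0.53>\sqrt3/4$, it remains to show that $\sqrt N\rho(\kappa)>0.53$.

If this failed for some $N\le4$, we would have $\kappa<0.32$. Convexity would then give $\rho(\kappa)\ge\sqrt{2/\pi}-(2/\pi)\kappa>0.59$, a contradiction. For $N\ge5$ we use the standard bounds $\operatorname{Var}M_n\le1$ and $\E M_n\le\sqrt{2\log n}$. They give $\gamma\le\E M_n\le\sqrt{2\log n}$, and hence
\[
\sqrt N\rho(\kappa)\ge\sqrt N\varphi(\kappa)\ge\frac{\sqrt N}{\sqrt{2\pi}\,(N+2)^{1/4}}\ge\frac{\sqrt5}{\sqrt{2\pi}\,7^{1/4}}>0.54 .
\]

\noindent\emph{Step 3: a monotone ratio.} For $z>0$, let the subscripts $\pm$ denote evaluation at $\pm z$. Define
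\[
R=\frac{r_+}{r_-},\qquad \chi=\frac{L_+r_++L_-r_-}{r_++r_-}=\frac{L_+R+L_-}{R+1}.
\]
We claim that $\chi$ is strictly decreasing. Since $L$ is convex, $R'/R=L_++L_-\ge2L(0)$, and so $R\ge e^{2L(0)z}$. Steps 1 and 2 give $-A'<2L(0)A$. This has the two consequences
\[
A_-<e^{4L(0)z}A_+\le R^2A_+,\qquad
(L_-+L_+)(L_--L_+)\ge2L(0)\int_{-z}^zA\ \ge A_--A_+ .
\]
Therefore
\begin{align*}
(1+R)^2\chi'&=(1+R)(A_--RA_+)-R(L_-+L_+)(L_--L_+)\\
&\le(1+R)(A_--RA_+)-R(A_--A_+)=A_--R^2A_+<0 .
\end{align*}

\noindent\emph{Step 4: conclusion.} Let $\psi(v)=G(\kappa(1-v),v)$. For $v>0$,
\begin{align*}
\psi'(v)&=\E\big[(h''/2-\kappa h')(\kappa-\kappa v+\sqrt v\,Z)\big]
=\frac{e^{-\kappa^2v/2}}{2\sqrt{2\pi v}}\int_{-\infty}^\infty(r'-\kappa r)(z)\,e^{-z^2/(2v)}dz\\
&=\frac{e^{-\kappa^2v/2}}{2\sqrt{2\pi v}}\int_0^\infty(\chi-\kappa)(r_++r_-)\,e^{-z^2/(2v)}dz .
\end{align*}
So $\psi'(v)$ has the sign of the mean of $\chi-\kappa$ under the density on $(0,\infty)$ proportional to $(r_++r_-)e^{-z^2/(2v)}$. The derivative of this mean in $v$ is $\operatorname{Cov}(\chi,z^2)/(2v^2)$, which is negative by Step 3. By \eqref{eq:gamma}, $\psi'(1)=0$. Hence $\psi$ is strictly increasing on $[0,1]$ and strictly decreasing on $[1,\infty)$, with $\psi(1)=1/n$. The claims about $G$ follow, since $G$ is continuous and strictly increasing in $\mu$.
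\end{proof}

\subsubsection{The shape of symmetric equilibria}

Write $\sigma(q)^2=\sum_j\lambda_jq_j(1-q_j)$. The objective in \eqref{eq:program} is strictly concave, so it has a unique maximizer. From now on $q$ denotes this maximizer, and $\sigma=\sigma(q)$. Call $j$ \emph{fractional} if $0<q_j<1$.

We turn $q$ into a mixed strategy $s^*$ as follows. Pick each process $j$ independently with probability $q_j$. Then add or remove as few fractional processes as needed, by any fixed rule, to get exactly $k$ picks. This is possible because $\sum_jq_j=k$. For a lineup $x$, put
\[
\mu(x)=\frac1\sigma\sum_j\lambda_j(x_j-q_j),\qquad v(x)=\frac1{\sigma^2}\sum_j\lambda_j(x_j-q_j)^2 .
\]

\begin{theorem}\label{th:symmetric}
Fix $n\ge3$ and $0<a<b$. Consider any sequence of lineup pools with $n$ agents and rates in $[a,b]$ along which $\sigma\to\infty$. Then:
\begin{enumerate}[(a)]
\item It is an $o(1)$-equilibrium for all agents to play $s^*$.
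\item If $x,x'$ are independent samples from any symmetric Nash equilibrium $s$, then, in probability,
\[
\mu(x)\to0,\qquad v(x)\to1,\qquad \frac1{\sigma^2}\sum_j\lambda_j(x_j-x'_j)^2\to2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T(x)=\ip{x-q}{Y}/\sigma$, which orders lineups in the same way as their scores. Let $U(s',s'')$ be the winning probability of an agent who plays $s'$ when all the others play $s''$.

For $x_j\in\{0,1\}$ we have $(x_j-q_j)^2=q_j(1-q_j)+(1-2q_j)(x_j-q_j)$. The derivative of the objective in \eqref{eq:program} at $q$ in the direction $x-q$ is nonpositive, and by this identity that says
\begin{equation}\label{eq:foc}
\mu(x)+\kappa(v(x)-1)\le0\qquad\text{for every lineup }x .
\end{equation}
Optimality also gives a number $\theta$ with $\lambda_j(1+\kappa(1-2q_j)/\sigma)=\theta$ for all fractional $j$. In particular $|\lambda_j-\theta|\le\kappa b/\sigma$ for these $j$.

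\medskip\noindent\emph{Step 1: scores under $s^*$.} Let $F_Y$ be the distribution function of $T(z)$ for $z\sim s^*$, conditional on $Y$. We claim that
\begin{equation}\label{eq:clt}
\E\sup_u|F_Y(u)-\Phi(u)|\to0 .
\end{equation}
Let $\xi\in\{0,1\}^m$ be the independent picks from which $z$ is built. Since $\sum_j(z_j-q_j)=0$,
\[
T(z)=\frac1\sigma\sum_j(\xi_j-q_j)(Y_j-\theta)+\frac1\sigma\sum_j(z_j-\xi_j)(Y_j-\theta),
\]
and only fractional $j$ contribute. Given $Y$, the first term is a sum of independent centered variables. Its conditional variance $\sigma^{-2}\sum_jq_j(1-q_j)(Y_j-\theta)^2$ has mean $1+O(\sigma^{-2})$ and variance $O(\sigma^{-2})$. The sum of its conditional third absolute moments has mean $O(1/\sigma)$. By the Berry--Esseen theorem, \eqref{eq:clt} holds for the first term alone.

The vectors $z$ and $\xi$ differ in $J=|\sum_j\xi_j-k|$ coordinates, chosen independently of $Y$, and $\E J\le\sigma/\sqrt a$. So the second term has expected absolute value at most $\sigma^{-1}\E(\sqrt{bJ}+J\kappa b/\sigma)=O(\sigma^{-1/2})$. This proves \eqref{eq:clt}.

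\medskip\noindent\emph{Step 2: deviations against $s^*$.} We use the mean central limit theorem \cite{goldstein}: a sum of independent centered variables $X_j$ with total variance $v>0$ is within Wasserstein distance $\sum_j\E|X_j|^3/v$ of $\sqrt vZ$. Since $\E|Y_j-\lambda_j|^3=O(\lambda_j)$, for each fixed Lipschitz function $\phi$ we get
\begin{equation}\label{eq:wasserstein}
\E\,\phi\Big(\sum_jc_jY_j\Big)=\E\,\phi\Big(\sum_jc_j\lambda_j+Z\sqrt{\textstyle\sum_jc_j^2\lambda_j}\Big)+O(1/\sigma),
\end{equation}
uniformly over coefficients with $|c_j|\le1/\sigma$. Given $Y$, a lineup $x$ wins against $s^*$ with a probability between $F_Y(T(x)-)^{n-1}$ and $F_Y(T(x))^{n-1}$. By \eqref{eq:clt} and \eqref{eq:wasserstein},
\begin{equation}\label{eq:deviation}
U(x,s^*)=G(\mu(x),v(x))+o(1)\qquad\text{uniformly in }x .
\end{equation}
By \eqref{eq:foc} and Lemma \ref{lem:gauss}, this is at most $1/n+o(1)$. As $U(s^*,s^*)=1/n$, part (a) follows.

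\medskip\noindent\emph{Step 3: comparing $s$ with $s^*$.} Let $K=K_Y$ be the distribution function of $T(x)$ for $x\sim s$, conditional on $Y$. The integrals of a monotone $[0,1]$-valued function against $F_Y$ and against $\Phi$ differ by at most $\sup|F_Y-\Phi|$. So \eqref{eq:clt} gives
\[
U(s,s^*)=\E\int\Phi^{n-1}dK+o(1),\qquad U(s^*,s)=\E\int K^{n-1}d\Phi+o(1).
\]
Integrating the first expression by parts and adding the second,
\begin{align*}
U(s,s^*)+U(s^*,s)-\frac2n&=\E\int\Big(K^{n-1}-\Phi^{n-1}-(n-1)\Phi^{n-2}(K-\Phi)\Big)d\Phi+o(1)\\
&\ge\E\int\Phi^{n-3}(K-\Phi)^2\,d\Phi+o(1).
\end{align*}
The inequality holds because the first integrand equals $(K-\Phi)^2\sum_{i=0}^{n-3}(i+1)\Phi^iK^{n-3-i}$.

We have $U(s^*,s)\le1/n$ because $s$ is an equilibrium, and $U(s,s^*)\le1/n+o(1)$ by Step 2. This has two consequences. First, $U(s,s^*)\to1/n$. By \eqref{eq:foc}, \eqref{eq:deviation} and the last assertion of Lemma \ref{lem:gauss}, this forces $(\mu(x),v(x))\to(0,1)$ in probability. Second, $\E\int\Phi^{n-3}(K-\Phi)^2d\Phi\to0$. Since $K$ is monotone and $\Phi$ is continuous, $K(u)\to\Phi(u)$ in probability for every $u$.

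\medskip\noindent\emph{Step 4: two samples.} We now have
\[
\prob(T(x)\le u,\ T(x')\le u')=\E[K(u)K(u')]\to\Phi(u)\Phi(u').
\]
So $T(x)-T(x')$ converges in distribution to $\sqrt2Z$. Let $V=\sigma^{-2}\sum_j\lambda_j(x_j-x_j')^2$. Apply \eqref{eq:wasserstein} conditionally on $x,x'$ with $\phi(t)=\cos(ut)$, and use $\mu(x)-\mu(x')\to0$. This gives $\E e^{-u^2V/2}\to e^{-u^2}$ for every $u$. The cases $u=1$ and $u=\sqrt2$ show that the mean of $e^{-V/2}$ tends to $e^{-1}$ and its variance tends to zero. Hence $V\to2$ in probability.
\end{proof}

For regular pools the program can be solved asymptotically. Let $\clip(t)$ be the point of $[0,1]$ closest to $t$.

\begin{corollary}\label{cor:ramp}
Fix $n\ge3$ and a profile $(f,\alpha)$. Let $\bar\lambda=f(\alpha)$, $\beta=|f'(\alpha)|$ and
\[
H=\left(\frac{6\bar\lambda\gamma_n^2}{\beta^2}\right)^{1/3}m^{2/3}.
\]
Let $x,x'$ be independent samples from any symmetric Nash equilibrium of the regular pool. As $m\to\infty$,
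\[
\sum_{j=1}^m\left(\prob(x_j=1)-\clip\Big(\frac12+\frac{k-j}H\Big)\right)^2=o(H),
\]
and, in probability, $d(x,x')=(1+o(1))H/6$ and $\ell(x)=(1+o(1))\beta H^2/(24m)$.
\end{corollary}

\begin{proof}
For $\omega>0$, let $q^\omega$ maximize $\ip\lambda p+(\kappa/\omega)\sigma(p)^2$ over the vectors $p$ that are feasible in \eqref{eq:program}. It depends continuously on $\omega$, and for some multiplier $\theta$,
\[
q^\omega_j=\clip\left(\frac12+\frac\omega\gamma\Big(1-\frac\theta{\lambda_j}\Big)\right).
\]
If $\sigma(q^\omega)=\omega$, the two objectives have the same gradient at $q^\omega$, and so $q=q^\omega$ by concavity.

Let $\omega/m^{1/3}$ range over a compact subset of $(0,\infty)$. The fractional coordinates of $q^\omega$ have $\lambda_j=\theta(1+O(1/\omega))$, so they form an interval of $O(m^{2/3})$ indices, with ones before it and zeros after it. Since the coordinates sum to $k$, this interval lies within $O(m^{2/3})$ of $k$, and $\theta\to\bar\lambda$. Along the interval, $q_j^\omega$ falls by $(1+o(1))\omega\beta/(\gamma\bar\lambda m)$ at each step. The interval therefore has length $(1+o(1))\gamma\bar\lambda m/(\beta\omega)$, and its center is $k+o(m^{2/3})$, again because the sum is $k$. As $\int_0^1t(1-t)\,dt=1/6$,
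\[
\sigma(q^\omega)^2=(1+o(1))\frac{\gamma\bar\lambda^2m}{6\beta\omega}.
\]
By the intermediate value theorem, $\sigma(q^\omega)=\omega$ has a solution with $\omega^3\sim\gamma\bar\lambda^2m/(6\beta)$. Thus $\sigma^2\sim\bar\lambda H/6\to\infty$, the vector $q$ is within squared Euclidean distance $o(H)$ of the ramp in the statement, and
\[
\ip\lambda{g-q}\sim\frac{2\beta}m\int_0^{H/2}t\Big(\frac12-\frac tH\Big)dt=\frac{\beta H^2}{24m}.
\]

Now apply Theorem \ref{th:symmetric}. The claim about the loss follows from $\ell(x)=\ip\lambda{g-q}-\sigma\mu(x)$, since $\sigma$ and $H^2/m$ are both of order $m^{1/3}$.

Next, $\ell(x)=\sum_j|x_j-g_j|\,|\lambda_j-\lambda_k|$, and this is $O(m^{1/3})$ by Theorem \ref{th:upper}. The same holds for $x'$. Hence $\sum_j\lambda_j(x_j-x_j')^2=2\lambda_kd(x,x')+O(m^{1/3})$, which gives $d(x,x')\sim\sigma^2/\bar\lambda\sim H/6$.

Finally, with $V$ as in Step 4, the independence of $x$ and $x'$ gives
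\[
\frac1{\sigma^2}\sum_j\lambda_j\big(\prob(x_j=1)-q_j\big)^2=\frac12\,\E\big[v(x)+v(x')-V\big].
\]
The variable in brackets tends to zero in probability. It is uniformly bounded, because $x$, $x'$ and $q$ each differ from $g$ in $O(m^{2/3})$ coordinates. So its expectation tends to zero, which proves the first claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

The greedy equilibria found in \cite{molina} for two agents extend to lineups of any size. In program \eqref{eq:program} this corresponds to $\gamma_2=0$. In large regular pools they do not extend to three agents even approximately, since order $m^{2/3}$ picks must change. The same results limit the pressure to diversify. As long as $\log n=o(m)$, all equilibrium lineups share a fraction $1-o(1)$ of their picks with the greedy one.

Corollary \ref{cor:ramp} gives precise counterparts, for symmetric equilibria of large regular pools, to two trends that \cite{molina} observed numerically for $k=1$. The first is that more agents bring more diversification, but slowly. The constant $\gamma_n$ is the mean of the density proportional to $\Phi^{n-2}\varphi^2$, so it is strictly increasing in $n$. It starts at $\gamma_3=1/\sqrt{3\pi}$ and grows like $\sqrt{2\log n}$. The second is that adding a constant to all rates increases diversification. Here the width $H$ of the ramp is proportional to the cube root of the rate at the cutoff. As an example, for three agents with $f(t)=2-t$ and $\alpha=1/2$, we get $H=(3/\pi)^{1/3}m^{2/3}$.

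Our results for $n\ge3$ concern large pools, and we have not tried to optimize $c$, $C$ or $m_0$. The leading constant is proved only for symmetric equilibria and fixed $n$. We do not know whether non-symmetric equilibria, in which agents can arrange to avoid each other's picks, have a different constant. It would also be natural to add a salary cap, or correlations between teammates, and to ask when the exponent $2/3$ persists.

\end{document}
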